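# Non-Classical Kinks in the Density of States of Generic Spin Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the eigenvalues of every local term of an open spin chain, and draw the local eigenvectors independently from Haar measure. We ask where the averaged density of states fails to be analytic. There are finitely many such *kinks*. In the classical and isotropic approximations of Movassagh and Edelman, every kink is a sum of local eigenvalues. The same holds for the quantum chain with three sites and complex terms, but it fails at four sites. With rank-one projectors on four qubits there is a kink at $(3+\sqrt3)/2$, an eigenvalue of the non-random Heisenberg chain. Our main theorem concerns any even length $N\ge6$ and any spin dimension. Start from rank-one local spectra with arbitrary couplings, the next-to-last being zero. Arbitrarily nearby there is an open set of local spectra with a non-classical kink close to every singlet level of the corresponding Heisenberg (Temperley–Lieb) chain on $N-2$ sites, shifted by the last coupling. The number of these kinks is exponential in $N$.

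## I. Hidden Kinks in the Spectra of Generic Hamiltonians

The density of states (DOS) of a crystal has singularities at the critical values of its band energies [10]. Averaging over disorder usually washes such features out. When only the local *eigenvectors* are random, however, the average runs over a compact manifold and singularities can survive.

We consider $N$ spins of dimension $d\ge2$ on a line, with

$$H=\sum_{l=1}^{N-1}h_l,\qquad h_l=Q_l\Lambda_lQ_l^\dagger\ \text{ acting on sites } l,l+1. \tag{1}$$

Each $\Lambda_l$ is a fixed real diagonal matrix of size $n=d^2$. The $Q_l$ are independent Haar orthogonal ($\beta=1$) or Haar unitary ($\beta=2$) matrices. The expected eigenvalue distribution of $H$ is denoted by $\nu^q$.

Movassagh and Edelman [1] approximate $\nu^q$ by Isotropic Entanglement (IE), a mixture $p\nu^c+(1-p)\nu^{iso}$. Let $A$ and $B$ be the diagonalized sums of the odd and of the even terms. Then $\nu^c$ is the classical convolution of their spectra, and $\nu^{iso}$ is the expected spectrum of $A+Q^\dagger BQ$ for a Haar matrix $Q$ of size $m=d^N$. These authors observe, notably in a three-site example with local eigenvalues $\pm1$, that IE reproduces kinks and cusps which a fit to four moments would miss.

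This suggests a question that appears not to have been asked. *Where are the kinks of the quantum DOS, and does IE have all of them?*

We find that it does not. The additional kinks come from exceptionally symmetric members of the ensemble. These have probability zero, yet their eigenvalues leave singularities in the averaged DOS.

## II. The Method of Stationary Pairs

### A. Overview

**Definition.** A real number $E$ is a **kink** of a measure if the measure has no real-analytic density in any neighborhood of $E$. An energy is **classical** if it is a sum of one eigenvalue from each $\Lambda_l$.

Let $e_l$ be the projector onto $d^{-1/2}\sum_i|ii\rangle$ on sites $l,l+1$. For an even number $M$ of sites, put

$$T_J=\sum_{l=1}^{M-1}J_le_l. \tag{2}$$

This is the Temperley–Lieb chain. For $d=2$, rotating every second spin turns it into the Heisenberg chain $\sum_lJ_l(\frac14-\mathbf S_l\cdot\mathbf S_{l+1})$. The span of the non-crossing dimer coverings is invariant under $T_J$, and its dimension is the Catalan number $\mathrm{Cat}(M/2)$. We call the eigenvalues on this span the **singlet levels**.

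We prove the following, for $\beta=1,2$ unless stated otherwise.

* There are finitely many kinks. Each is the energy of an eigenstate whose two-site marginals (their real parts if $\beta=1$) commute with the local terms (Section III A).
* All kinks of IE are classical. So are all kinks of $\nu^q$ when $N=3$ and $\beta=2$ (Sections III B and III C).
* For even $N\ge6$, on open sets of nearly rank-one local spectra with one weak bond, there is a non-classical kink for each singlet level on $N-2$ sites (Section IV).
* For $N=4$ and rank-one projectors, there are exactly $d-1$ kinks in $(2,3)$, at explicit energies (Section V).
* For qubits, even $N\ge4$, and rank-one terms with unit odd couplings and generic weak positive even couplings, the largest eigenvalue of $T_J$ is exactly a kink (Section VI).

### B. What Was Known?

For long random chains the rescaled DOS has a Gaussian limit [2, 3], and short chains with Haar-rotated $\pm1$ terms are studied in [4]. Heinävaara [5] and Kumar and Meka [6] compare non-commuting sums with commuting ones on test functions with non-negative fourth derivative. These results do not locate singularities at finite $N$ and $d$.

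The closest work concerns the randomized Horn problem. Coquereaux, McSwiggen and Zuber [7] show that the joint eigenvalue density of $A+Q^\dagger BQ$ is piecewise analytic, with singularities on hyperplanes given by sums of eigenvalues. Our statement about $\nu^{iso}$ is a one-point analogue of theirs. Piecewise polynomial densities also occur for non-overlapping quantum marginals [8, 9]. In these problems the singular locus is linear in the spectra. Overlapping terms destroy that linearity.

We borrow three general ideas. Singularities come from critical points [7, 10]. Functions of a matrix can be represented by integrals over pure states [11]. Symmetry produces critical points [12]. Most of the work below goes into showing that the resulting singularities are present and are not cancelled by other critical points.

### C. Inputs and Notation

The tuple $Q=(Q_l)$ ranges over $K=O(n)^{N-1}$ or $U(n)^{N-1}$. We write $u_l$ for the first column of $Q_l$, and $P_l=u_lu_l^\dagger$. The rank-one spectra $\Lambda^J_l=\mathrm{diag}(J_l,0,\dots,0)$ give $H=\sum_l J_lP_l$.

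Two-site vectors are identified with $d\times d$ matrices, with the Frobenius norm. A unit vector $u$ is *maximally entangled* if $\sqrt d\,u$ is unitary, or equivalently if either one-site marginal is $I/d$. Changes of basis on single sites (real if $\beta=1$) are called *gauge transformations*.

For $k\times k$ matrices we write $X\cdot Y=\frac1k\mathrm{Re\,Tr}\,X^\dagger Y$ and $|X|^2=X\cdot X$. For traceless $X_i$,

$$\tfrac1k\mathrm{Tr}\,(e^{X_1}\cdots e^{X_r})=1+\tfrac1{2k}\mathrm{Tr}\Big(\sum_iX_i\Big)^2+\text{third order}. \tag{3}$$

We use three standard facts of real algebraic geometry [13].

* A polynomial on a smooth real algebraic manifold has finitely many critical values.
* A semialgebraic set with empty interior is nowhere dense.
* If the projection of a semialgebraic set has interior, then it has a smooth section over some non-empty open set.

## III. Kinks of the Three Sums

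### A. The Stationarity Theorem

**Definition.** A **stationary pair** $(\psi,Q)$ is a critical point of $\Phi(\psi,Q)=\langle\psi,H(Q)\psi\rangle$, where $\psi$ ranges over the unit sphere of $\mathbb C^m$. Its **energy** is $\Phi(\psi,Q)$.

The definition and the next lemma apply to any Hermitian polynomial family $H(Q)$ on a compact matrix group. In particular they apply to the isotropic sum.

**Lemma 1.** *Let $\zeta$ be smooth on $K$, and define $\int f\,d\nu_\zeta=\frac1m\mathbb E[\zeta(Q)\,\mathrm{Tr}f(H)]$. If no stationary pair of energy $E$ has $Q\in\operatorname{supp}\zeta$, then $\nu_\zeta$ has a smooth density near $E$. The density is analytic if $\zeta=1$.*

*Proof.* Let $\chi(x)=\det(x-H)$. If the eigenvalues $\lambda_i$ are distinct, then $\mathrm{Tr}f(H)$ is the divided difference of $f\chi'$ at $\lambda_1,\dots,\lambda_m$. The squared moduli of the coordinates of a uniform complex unit vector are uniform on the simplex. The Hermite–Genocchi formula therefore gives

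$$\mathrm{Tr}f(H)=\frac1{(m-1)!}\,\mathbb E_\psi\,(f\chi')^{(m-1)}\big(\langle\psi,H\psi\rangle\big)$$

for smooth $f$. By continuity this holds for all $H$.

By the Leibniz rule, $\nu_\zeta$ is a finite sum of derivatives of push-forwards $\Phi_*(\zeta\,b\,d\psi\,dQ)$, with $b$ polynomial. The gradient of $\Phi$ does not vanish on $\Phi^{-1}(E)$ over $\operatorname{supp}\zeta$. The analytic flow of $\nabla\Phi/|\nabla\Phi|^2$ identifies the nearby level sets with this one. Each push-forward thus has a density which is the integral, over a fixed compact set, of a function depending smoothly on the energy. The dependence is analytic if $\zeta=1$. ∎

For the chain, let $\rho_l$ be the marginal of $\psi$ on sites $l,l+1$. *When $\beta=1$, all marginals are replaced by their real parts.*

**Theorem (The Stationarity Theorem).** *The measure $\nu^q$ has finitely many kinks, and each is the energy of a stationary pair. A pair is stationary with energy $E$ if and only if*

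$$H\psi=E\psi\qquad\text{and}\qquad[\rho_l,h_l]=0\ \text{ for all } l. \tag{4}$$

*Proof.* The first sentence follows from Lemma 1 and the finiteness of the set of critical values. Varying $\psi$ gives the eigenvalue equation. The derivative of $\Phi$ along $e^{tX}Q_l$ is $\mathrm{Tr}(X[h_l,\rho_l])$, where $X$ is any anti-Hermitian matrix (real if $\beta=1$). ∎

### B. Classical and Isotropic

**Theorem (The Classical Kinks Theorem).** *Every kink of $\nu^c$, of $\nu^{iso}$, or of any linear combination of them, is classical.*

*Proof.* The measure $\nu^c$ is supported on the classical energies. For $\nu^{iso}$, take a stationary pair of energy $E$, and let $\varrho=\psi\psi^\dagger$, or its real part if $\beta=1$. As in (4), $\varrho$ commutes with $B'=Q^\dagger BQ$, and $A+B'=E$ on its range. This range therefore contains an eigenvector of $B'$, which is also an eigenvector of $A$. So $E$ is classical, and Lemma 1 applies. ∎

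### C. Quantum

**Theorem (The Three-Site Theorem).** *If $N=3$ and $\beta=2$, every kink of $\nu^q$ is classical, for all $d$ and all local spectra.*

*Proof.* Take a stationary pair. Since $h_1$ commutes with $\rho_1$, there is a Schmidt decomposition $\psi=\sum_i\sqrt{p_i}\,y_i\otimes z_i$ across $12|3$ with $h_1y_i=\lambda_iy_i$. Define an operator $a$ on site 3 by $az_i=\lambda_iz_i$. On the orthogonal complement of the $z_i$, let $a$ equal any eigenvalue of $h_1$. Then $h_1\psi=a\psi$.

In the same way, $h_2\psi=b\psi$ for an operator $b$ on site 1 whose eigenvalues are among those of $h_2$. Now $(a+b)\psi=E\psi$, and $a$ commutes with $b$. Hence $E$ is classical. ∎

Comment: Random $\pm1$ local eigenvalues give a finite mixture of such measures. So in the complex version of the example in [1], neither the quantum DOS nor IE has a kink outside $\{-2,0,2\}$.

## IV. Theory of Non-Classical Kinks

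### A. When Is a Stationary Energy a Kink?

Different critical points at the same energy can contribute singularities that cancel. The next lemma rules this out locally, even when a critical manifold breaks up under perturbation.

Let $f(Q)$ be a simple eigenvalue of $H$ for the spectra $\Lambda^0$, defined near a compact submanifold $\mathcal C\subset K$. We call $\mathcal C$ **non-degenerate at level $E_0$** if $f=E_0$ and $df=0$ on $\mathcal C$, and the Hessian normal to $\mathcal C$ is invertible with constant signature. For $\Lambda=\Lambda^0+\Delta$ near $\Lambda^0$, let $f_\Lambda$ be the continuation of $f$.

**Lemma 2.** *Suppose that $\mathcal C$ is non-degenerate. It has an open semialgebraic neighborhood $U$ such that the following hold for all sufficiently small $\Delta$.*

*(a) The critical points of $f_\Lambda$ in $U$ correspond, with equal critical values and within distance $O(\|\Delta\|)$, to those of a smooth function $g_\Lambda=f_\Lambda|_{\mathcal C}+O(\|\Delta\|^2)$ on $\mathcal C$.*

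*(b) Put $E_*(\Lambda)=\max g_\Lambda$. If every stationary pair of energy $E_*(\Lambda)$ has $Q\in U$, then $E_*(\Lambda)$ is a kink. In fact $\nu^q$ has no $C^\infty$ density near it.*

*Proof.* Take a small tubular neighborhood $U_1$ of $\mathcal C$, and choose $U$ with $\overline U\subset U_1$. By the implicit function theorem, $f_\Lambda$ has exactly one critical point in the normal fiber over each $c\in\mathcal C$. That point is within $O(\|\Delta\|)$ of $c$, and its fiber Hessian has the original signature. Let $g_\Lambda(c)$ be the value there. This proves (a).

For (b), fix $\Lambda$ and write $g=g_\Lambda$. Choose a smooth $\zeta\ge0$ supported in $U_1$ and equal to 1 on $U$. By Lemma 1, $\nu_{1-\zeta}$ is smooth near $E_*$. Near $E_*$, the measure $m\nu_\zeta$ agrees with $\mu=(f_\Lambda)_*(\zeta\,dQ)$. It remains to show that $\mu$ is not smooth there.

Let $D$ be the codimension of $\mathcal C$. Fix $\alpha\in\mathbb Z+\frac12$ with $\alpha>\dim\mathcal C+1$, and put $L=\alpha+D/2$. With $\hat\mu(t)=\int e^{-itx}d\mu(x)$ and $\mathrm{Im}\,z>0$, set

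$$F(z)=\int_0^\infty t^{L-1}e^{itz}\hat\mu(t)\,dt=\Gamma(L)\int\big(-i(z-x)\big)^{-L}d\mu(x).$$

If $\mu$ were smooth near $E_*$, then $F$ would stay bounded as $z\to E_*$. To see this, split off a smooth compactly supported piece of $\mu$ around $E_*$. Use the first expression for that piece and the second for the rest.

Stationary phase in the fibers, uniformly in $c$ [14, §7.7], gives for $t\ge1$

$$\hat\mu(t)=\sum_{0\le j<\alpha}t^{-D/2-j}\int_{\mathcal C}e^{-itg(c)}a_j(c)\,dc+O(t^{-L-1/2}).$$

The $a_j$ are continuous. Because the signature is constant, $a_0$ is a positive function times a constant phase. Integrating in $t$, and writing $w(c)=z-g(c)$,

$$F(z)=\sum_{0\le j<\alpha}\Gamma(\alpha-j)\int_{\mathcal C}a_j(c)\,(-iw(c))^{j-\alpha}\,dc+O(1).$$

Take $z=E_*+se^{i\pi/(3\alpha)}$ with $s\downarrow0$. Since $g\le E_*$, we have $0<\arg w\le\pi/(3\alpha)$, and so $\mathrm{Re}\,w^{-\alpha}\ge\frac12|w|^{-\alpha}$. The term $j=0$ therefore has modulus at least a constant times $I(s)=\int_{\mathcal C}|w|^{-\alpha}dc$.

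Integrating over a ball of radius $s$ about a maximum of $g$ gives $I(s)\ge\mathrm{const}\cdot s^{\dim\mathcal C-\alpha}\to\infty$. By Hölder's inequality, the term with index $j\ge1$ is $O(I(s)^{1-j/\alpha})$. Thus $F$ is unbounded. ∎

### B. The Singlet Levels

Consider $\sum_{l<M}J_lP_l$ on $M\ge4$ sites, with $M$ even. Let $\mathcal C$ be the set on which $u_1,\dots,u_{M-1}$ are all maximally entangled. Choosing bases one site at a time shows that all these tuples are gauge equivalent. So on $\mathcal C$ the Hamiltonian is a gauge transform of $T_J$.

Every non-crossing dimer joins an odd site to an even site. A singlet eigenvector of $T_J$ is therefore invariant under $V\otimes\bar V\otimes V\otimes\cdots$ for all $V\in U(d)$. By Schur's lemma, its marginals at any point of $\mathcal C$ are

$$\rho_l=w_lP_l+\frac{1-w_l}{n-1}(I-P_l), \tag{5}$$

where $w_l$ is the expectation of $e_l$ in the singlet eigenvector. In particular (4) holds, and every singlet level is a stationary energy.

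To study the Hessian, we begin with a dimerized chain. Put $J_l=1$ for odd $l$ and $J_l=\epsilon\kappa_l$ for even $l$, with $\kappa_l>0$. At $\epsilon=0$ the top eigenvalue is simple for every $u=(u_l)$, with eigenvector $u_1\otimes u_3\otimes\cdots$. For small $\epsilon$ it equals $M/2+\epsilon f_\epsilon(u)$, where $f_\epsilon(u)$ is jointly analytic and

$$f_0(u)=\sum_{l\ \mathrm{even}}\kappa_l\,\|u_{l-1}\bar u_lu_{l+1}\|^2. \tag{6}$$

On $\mathcal C$ this eigenvalue is a singlet level, by continuity from $\epsilon=0$.

**Lemma 3.** *The Hessian of $f_0$ normal to $\mathcal C$ is invertible.*

*Proof.* Transverse coordinates are given by $u_l\propto e^{S_l}$ for odd $l$ and $\bar u_l\propto e^{S_l}$ for even $l$. Here $S_l$ is traceless Hermitian, and real if $\beta=1$. By (3), the quadratic part of $f_0$ is

$$\frac4{d^2}\sum_{l\ \mathrm{even}}\kappa_l\big[S_l\cdot(S_{l-1}+S_{l+1})+S_{l-1}\cdot S_{l+1}\big].$$

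Let $S$ lie in its kernel. Varying the even variables gives $S_{l-1}+S_{l+1}=0$ for even $l$. Pairing $S$ with its own odd part then gives $\sum\kappa_l|S_1|^2=0$, so all odd variables vanish. Varying the odd variables now gives $\kappa_2S_2=0$, then $\kappa_2S_2+\kappa_4S_4=0$, and so on. Hence $S=0$. ∎

This computation concerns one level in one corner of the space of couplings. The next lemma, proved in the Appendix, carries it to every level.

**Lemma 4.** *The characteristic polynomial $\chi_{M,0}(E,J)$ of $T_J$ on the span of the non-crossing dimer coverings is irreducible in $\mathbb C[E,J]$. It divides the full characteristic polynomial of $T_J$ exactly once.*

**Lemma 5.** *For $J$ outside a proper algebraic subset of $\mathbb R^{M-1}$, every singlet level $E$ has the following properties.*

1. *It is a simple eigenvalue of $T_J$, and it is not the sum of a subset of the $J_l$.*
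2. *$w_l\notin\{1/n,1\}$ for all $l$.*
3. *$\mathcal C$ is non-degenerate at level $E$.*

*Proof.* A polynomial in $(E,J)$ that is not divisible by $\chi_{M,0}$ has a non-zero resultant with it in the variable $E$. For generic $J$, such a polynomial therefore vanishes at no singlet level. Apply this to the $E$-derivative of the full characteristic polynomial, and to $E$ minus each subset sum. Since $\chi_{M,0}$ has degree at least 2, this proves property 1.

At a simple eigenvalue, implicit differentiation expresses $w_l=\partial E/\partial J_l$ and the normal Hessian determinant as rational functions of $(E,J)$. Their denominators are powers of the derivative just considered. So each remaining condition needs to be checked only at one simple singlet level, for one $J$.

For property 3, use Lemma 3 with small $\epsilon\ne0$. The signature is constant by gauge equivalence.

For property 2, suppose that $w_l$ took the same value at all simple singlet levels. All singlet levels would then be affine in $J_l$ with this common slope. Letting $J_l\to\infty$ would make $e_l$ a scalar on the span of the dimer coverings. But its rank there is $\mathrm{Cat}(M/2-1)$, which is neither zero nor full. ∎

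### C. The Singlet Theorem

**Theorem (The Singlet Theorem).** *Let $d\ge2$, $\beta\in\{1,2\}$, and let $N\ge6$ be even. Let $J_1,\dots,J_{N-1}$ be real with $J_{N-2}=0$. Let $E_1,\dots,E_r$, with $r=\mathrm{Cat}(N/2-1)$, be the singlet levels of $T_J$ on the first $N-2$ sites, counted with multiplicity.*

*For every $\varepsilon>0$ there is a non-empty open set of local spectra within $\varepsilon$ of $\Lambda^J$ for which $\nu^q$ has $r$ distinct non-classical kinks $\tilde E_i$ satisfying*

$$|\tilde E_i-E_i-J_{N-1}|<\varepsilon,\qquad i=1,\dots,r.$$

We cannot list all stationary pairs of a long chain. Instead we show that a pair which shares its energy with ours on an open set of spectra must have the same marginal spectra. These marginal spectra force it to come from the same Heisenberg chain.

*Proof.* **Step 1: the critical manifold.** Put $M=N-2$. Perturb $J_1,\dots,J_{M-1}$ slightly so that Lemma 5 applies. Then perturb $J_{N-1}$ so that no $E_i+J_{N-1}$ is an eigenvalue of $T_J$ or a subset sum of $J_1,\dots,J_{M-1}$. Keep $J_M=0$, and call the resulting spectra $\Lambda^0$.

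Let $\mathcal C\subset K$ be the set on which $u_1,\dots,u_{M-1}$ are maximally entangled. The matrices $Q_M$ and $Q_{N-1}$ are unrestricted. Fix $i$ and put $E_0=E_i+J_{N-1}$.

On $\mathcal C$, this is a simple eigenvalue of $H$. Its eigenvector is a gauge transform of the singlet eigenvector, tensored with $u_{N-1}$. The marginals are given by (5) for $l<M$, and

$$\rho_M=\frac Id\otimes\sigma,\qquad \rho_{N-1}=P_{N-1}, \tag{7}$$

where $\sigma$ is the marginal of $u_{N-1}$ on site $N-1$.

By Lemma 5, $\mathcal C$ is non-degenerate at level $E_0$. Let $U$ and $E_*(\Lambda)$ be as in Lemma 2. The $r$ values of $E_0$ are distinct and non-classical for $\Lambda^0$. The $r$ values of $E_*(\Lambda)$ are therefore distinct and non-classical for $\Lambda$ near $\Lambda^0$.

Call $\Lambda$ *bad* if some stationary pair $(\psi',Q')$ with $Q'\notin U$ has energy $E_*(\Lambda)$. The bad set is semialgebraic, because $E_*(\Lambda)$ is the largest stationary energy near $E_0$ with $Q\in U$.

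Let $\mathcal O$ be the following open cone of spectra $\Lambda^0+\Delta$: the first entry $\eta$ of $\Delta_M$ is positive, and every other entry of every $\Delta_l$ has modulus less than $\eta/2$. We claim that, sufficiently near $\Lambda^0$, the bad set has no interior in $\mathcal O$.

This claim proves the theorem. It makes each of the $r$ bad sets nowhere dense in $\mathcal O$ near $\Lambda^0$, and Lemma 2(b) applies off their closures.

**Step 2: a competing pair has the same marginal spectra.** Suppose the claim is false. Then there are open subsets of $\mathcal O$, arbitrarily near $\Lambda^0$, carrying smooth families of stationary pairs $(\psi,Q)$ and $(\psi',Q')$. Both families have energy $E_*(\Lambda)$, with $Q\in U$ and $Q'\notin U$.

Differentiate the energy with respect to the entries of $\Lambda_l$. By stationarity, the variations of $\psi$ and $Q$ do not contribute. The derivatives are thus the diagonal entries of $Q_l^\dagger\rho_lQ_l$, and likewise for the primed family.

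In each of these open sets, choose a point at which every $\Lambda_l$ has distinct entries. There, by (4), both matrices are diagonal. Hence

$$Q_l^\dagger\rho_lQ_l=Q_l'^\dagger\rho_l'Q_l'\qquad\text{for all } l. \tag{8}$$

Let the chosen points tend to $\Lambda^0$, and pass to a subsequence along which both pairs and $\Delta_M/\eta$ converge. Keep the same names for the limiting pairs, and let $Z=\lim\Delta_M/\eta$. In the limit, (8) still holds, $Q\in\mathcal C$, $Q'\notin U$, and $\psi$ is the eigenvector of Step 1.

**Step 3: the limiting $\sigma$ is pure.** By Lemma 2(a) and first-order perturbation theory, on $\mathcal C$ we have

$$g_\Lambda=E_0+\sum_l\mathrm{Tr}\big(\Delta_lQ_l^\dagger\rho_lQ_l\big)+O(\eta^2),$$

with the marginals (5) and (7). The terms with $l\ne M$ are constant on $\mathcal C$. The unprimed pairs correspond to maxima of $g_\Lambda$. So the limit $Q$ maximizes $\mathrm{Tr}\big(Q_MZQ_M^\dagger(\frac Id\otimes\sigma)\big)$ over all $Q_M$ and all density matrices $\sigma$ (real if $\beta=1$).

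Arrange the entries of $Z$ in decreasing order, cut them into $d$ blocks of length $d$, and let $z_1\ge\dots\ge z_d$ be the block averages. The maximum over $Q_M$ is $\sum_j q_jz_j$, where $q_1\ge\dots\ge q_d$ are the eigenvalues of $\sigma$. One entry of $Z$ is 1 and the others are at most $\frac12$, so $z_1>z_2$. Hence $q_1=1$.

It follows that $\rho_M$ has exactly $d$ non-zero eigenvalues, all equal to $1/d$. By (8), so does $\rho'_M$.

**Step 4: the competing pair lies on $\mathcal C$.** Let $\sigma_j'$ be the marginal of $\psi'$ on site $j$. By (7) and (8), $\rho'_{N-1}$ is pure, and therefore

$$\rho_M'=\sigma_M'\otimes\sigma_{M+1}'.$$

This also holds for $\beta=1$, since a density matrix whose real part is pure is equal to that real part.

By (5) and (8), for $l<M$ we have $\rho_l'=a_lP_l'+b_lI$, where

$$a_l=\frac{nw_l-1}{n-1}\neq0,\qquad b_l=\frac{1-w_l}{n-1}>0.$$

The kernel of $\rho'_{M-1}$ has dimension at most 1. A null vector of $\sigma_M'$ would produce a kernel of dimension at least $d$, so $\sigma_M'$ has full rank. The spectrum of $\rho_M'$ found in Step 3 now forces $\sigma_M'=I/d$.

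Since $a_{M-1}\ne0$, it follows that $u'_{M-1}$ is maximally entangled. This gives $\sigma'_{M-1}=I/d$, so $u'_{M-2}$ is maximally entangled, and so on down the chain. Thus $Q'\in\mathcal C\subset U$, a contradiction. ∎

Comment: Nothing is assumed about $J_1,\dots,J_{N-3}$. Take $d=2$, set these couplings to 1, and take $J_{N-1}=0$. The kinks then approximate the whole singlet spectrum of the uniform Heisenberg chain, while every kink of IE stays near an integer.

## V. A Detailed Example: Four Sites with Rank-One Projectors

Here the local terms are identically distributed, and the answer is exact.

**Theorem (The Four-Site Theorem).** *Let $N=4$, $d\ge2$, $\beta\in\{1,2\}$, and $H=P_1+P_2+P_3$. The kinks of $\nu^q$ in the interval $(2,3)$ are exactly*

$$E^{(k)}=\frac{3+\sqrt{1+8/k^2}}2,\qquad k=2,\dots,d. \tag{9}$$

*IE has no kink in this interval, whatever the value of $p$.*

*Proof.* The classical energies are integers, which gives the last sentence.

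The matrix $A=P_1+P_3$ has a simple eigenvalue 2, and its other eigenvalues are at most 1. So $H$ has at most one eigenvalue above 2, counted with multiplicity. When $\beta=1$, its eigenvector may be taken real.

**The stationary pairs.** Take a stationary pair of energy $E>2$, and put $w_l=\langle\psi,P_l\psi\rangle$. Then $w_2>0$ and $w_1+w_3>1$.

By (4), both $w_1$ and $w_3$ are Schmidt weights of $\psi$ across $12|34$. Their sum exceeds 1, so both equal the largest weight, which is simple. Hence $P_1\psi=P_3\psi$ is a Schmidt term proportional to $\xi=u_1\otimes u_3$.

Likewise $P_2\psi$ is a Schmidt term across $23|14$, proportional to a unit vector $\phi=u_2\otimes v$. Write

$$x_1=\bar u_1,\qquad x_2=u_2,\qquad x_3=\bar u_3,\qquad x_4=v^T,\qquad c=\langle\xi,\phi\rangle=\mathrm{Tr}\,x_1x_2x_3x_4 .$$

Since $E\psi=(2\xi\xi^\dagger+\phi\phi^\dagger)\psi$, we have

$$(E-1)(E-2)=2|c|^2, \tag{10}$$

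and $c\ne0$.

Contract the eigenvalue equation with $u_1$, $u_3$, $u_2$ and $v$ in turn. Because $\xi$ and $\phi$ give Schmidt terms, we obtain $x_2x_3x_4=c\,x_1^\dagger$ and its cyclic permutations. Thus

$$x_1x_2x_3x_4=c\,x_1x_1^\dagger=c\,x_4^\dagger x_4,$$

and $x_i^\dagger x_i=x_{i+1}x_{i+1}^\dagger$ cyclically.

Put $R=x_1x_1^\dagger$. Multiplying $x_1x_2x_3x_4$ by its adjoint gives $R^4=|c|^2R^2$. So $R$ is $|c|$ times a projector of some rank $k$, and $\mathrm{Tr}R=1$ gives $|c|=1/k$. After a gauge transformation, and up to phases,

$$x_1=x_2=x_3=x_4=k^{-1/2}(I_k\oplus0). \tag{11}$$

By (10), the only possible stationary energies in $(2,3)$ are those in (9). Each comes from a single gauge orbit of $(P_1,P_2,P_3)$. By Lemma 2 with $\Delta=0$, it remains to show that this orbit is critical and non-degenerate.

**The Hessian.** For $E>2$,

$$(E-A)^{-1}=\frac1E+\frac{P_1+P_3}{E(E-1)}+\frac{2P_1P_3}{E(E-1)(E-2)}.$$

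Such an $E$ is the top eigenvalue of $H$ exactly when the compression of this matrix to the range of $P_2$ has top eigenvalue 1. With unit-norm $x_i$ and $\gamma=2/(E-2)$, this condition reads

$$\max_{x_4}G=(E-1)^2,\qquad G=\|x_4x_1x_2\|^2+\|x_2x_3x_4\|^2+\gamma\,|\mathrm{Tr}\,x_1x_2x_3x_4|^2. \tag{12}$$

Let $x_1,x_2,x_3$ be as in (11). Each of the three squared quantities is then at most $k^{-2}$, with equality at the $x_4$ of (11). For the third quantity this maximizer is unique up to phase. So the Hermitian form $G$ in $x_4$ has a simple top eigenvalue, and (12) is solved by $E^{(k)}$.

Now expand $G$ about (11) in blocks of sizes $k$ and $d-k$. The gauge acts by $x_i\mapsto V_ix_iV_{i+1}^\dagger$. Modulo scalars, a transversal to its orbit is described as follows.

* The off-diagonal blocks of $x_2$ and $x_4$ vanish.
* The upper left blocks of the four matrices are $e^{S_1},e^{S_2},e^{S_3},e^{S_4}e^Y$.

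Here the $S_i$ are traceless Hermitian and $Y$ is traceless anti-Hermitian, all real if $\beta=1$.

To second order, the remaining blocks enter $G$ only through the normalization of the $x_i$. They therefore contribute a negative definite form.

For the upper left blocks, put $X_\pm=S_1\pm S_3$ and $W_\pm=S_2\pm S_4$. By (3), their contribution to $k^2G$ is

$$(4+2\gamma)\,X_+\cdot W_++2|W_+|^2-\gamma|X_-|^2-(\gamma+2)|W_-|^2-\gamma|Y|^2 .$$

There are no linear terms, and this form is non-degenerate. So the kernel of the Hessian of $G$ consists exactly of the gauge directions.

Maximizing over $x_4$ takes a Schur complement, whose kernel is the projection of that kernel. Finally, $\max G-(E-1)^2$ has a strictly negative $E$-derivative. The Hessian of the top eigenvalue is therefore a positive multiple of this Schur complement. It is invertible normal to the orbit, and its signature is constant by gauge invariance. ∎

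Comment: These kinks are weak. For complex qubits the orbit has codimension 9, so the Fourier transform of the DOS localized at $(3+\sqrt3)/2$ decays like $t^{-9/2}$. One would not expect to see this in a histogram.

## VI. Another Example: Dimerized Qubit Chains

Exact locations can also be obtained at every even length.

**Theorem (The Dimer Theorem).** *Let $d=2$, $\beta\in\{1,2\}$, and let $N\ge4$ be even. Let $H=\sum_lJ_lP_l$, with $J_l=1$ for odd $l$ and $J_l=\epsilon\kappa_l$ for even $l$. For $\kappa$ in a dense open subset of $(0,\infty)^{N/2-1}$, and all sufficiently small $\epsilon>0$ depending on $\kappa$, the largest eigenvalue of the $N$-site Heisenberg chain $T_J$ is a non-classical kink of $\nu^q$.*

*Proof.* Use Section IV B with $M=N$. On $\mathcal C$, the function (6) equals $\frac14\sum\kappa_l$. We show that for generic $\kappa$ it has no other critical point at this level.

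Otherwise there is a smooth family of such critical points outside $\mathcal C$, over an open set of $\kappa$. Differentiating in $\kappa_l$ shows that each squared norm in (6) equals $\frac14$.

Let $\sigma_j$ and $\tau_j$ be the marginals on site $j$ of the odd-bond and even-bond vectors containing that site. For even $l$, the squared norm in (6) is $\langle u_l,(\sigma_l\otimes\sigma_{l+1})u_l\rangle$. Criticality in $u_l$ gives

$$(\sigma_l\otimes\sigma_{l+1})u_l=\tfrac14u_l. \tag{13}$$

If the even bond $l$ joins sites $j$ and $j'$, put $F_j=\kappa_l\mathrm{Tr}_{j'}(\sigma_{j'}P_l)$. Set $F_1=F_N=0$ and $\kappa_0=\kappa_N=0$. By (13), $\sigma_jF_j=\kappa_l\tau_j/4$. This matrix is Hermitian, so $F_j$ commutes with $\sigma_j$.

For odd $l$, criticality says that $u_l$ is an eigenvector of $F_l\otimes I+I\otimes F_{l+1}$. Work in Schmidt bases, in which $u_l=\sigma_l^{1/2}$. Multiplying the eigenvector equation by $\sigma_l^{1/2}$ and comparing traces gives

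$$(\kappa_{l-1}+\kappa_{l+1})\,\sigma_l=\kappa_{l-1}\tau_l+\kappa_{l+1}\tau_{l+1}^T. \tag{14}$$

Suppose that some odd-bond vector is not maximally entangled. Among these, choose one whose larger Schmidt weight $x>\frac12$ is least. By (14), an adjacent even-bond vector has a component along the corresponding Schmidt vector. By (13), the next odd-bond vector then has a Schmidt weight $1/(4x)$. Its larger weight is $1-1/(4x)$, which lies in $(\frac12,x)$. This contradicts the choice of $x$.

So every $\sigma_j$ equals $I/2$. Applying (14) for $l=1,3,\dots$ shows that every $\tau_j$ equals $I/2$. The critical point thus lies in $\mathcal C$, contrary to assumption.

Now fix a generic $\kappa$. For small $\epsilon$, the manifold $\mathcal C$ is critical for $f_\epsilon$, and it is non-degenerate by Lemma 3. By the implicit function theorem, it contains all critical points in a fixed neighborhood of itself. By compactness, no critical point outside that neighborhood has the same value. All other eigenvalues of $H$ are at most $N/2-1+O(\epsilon)$. Lemma 2 with $\Delta=0$ therefore gives a kink.

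Its energy is $N/2+\frac\epsilon4\sum\kappa_l+O(\epsilon^2)$. This is non-classical for small $\epsilon$, because generically $\frac14\sum\kappa_l$ is not a subset sum of the $\kappa_l$. ∎

## VII. Conjectures and Open Problems

1. The Singlet Theorem uses a weak bond and a perturbation of the spectra. We conjecture that neither is needed, so that for generic $J$ every singlet level of $T_J$ is exactly a kink for the spectra $\Lambda^J$. For identical spectra on all bonds, we have proved the existence of non-classical kinks only at $N=4$.

2. Let $\beta=2$ and $N$ be even, with arbitrary local spectra. If every $h_l$ is diagonal in the Bell basis, then every eigenvalue of $H$ is a stationary energy. Indeed, the operators $V\otimes\bar V\otimes\cdots$, with $V$ a Weyl operator, commute with $H$ and with each other, and a joint eigenvector has Bell-diagonal marginals. For qubits these Hamiltonians are XYZ chains. Are all their eigenvalues kinks for generic spectra?

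3. The proof of the Three-Site Theorem does not extend to $\beta=1$. For rank-one projectors on real qubits, $3/2$ is a stationary energy: take $\psi=(\psi_1+i\psi_2)/\sqrt2$, where $\psi_1,\psi_2$ are real orthonormal vectors spanning the top doublet of $e_1+e_2$. It would be useful to list the kinks in the real case.

## Appendix: Proof of Lemma 4

The operators $d\,e_l$ generate the Temperley–Lieb algebra $TL_M$ with loop weight $d\ge2$. We use the following standard facts [15, 16].

* $TL_M$ is semisimple. Its simple modules are $W_{M,j}$, with $0\le j\le M$ and $j\equiv M\pmod 2$. We set $W_{M,j}=0$ for other $j$.
* Every simple module occurs in $(\mathbb C^d)^{\otimes M}$, so the $e_l$ act on it as orthogonal projectors. For even $M$, the module $W_{M,0}$ occurs once, as the span of the non-crossing dimer coverings.
* The restriction of $W_{M,j}$ to $TL_{M-1}$ is $W_{M-1,j-1}\oplus W_{M-1,j+1}$.
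* As a $TL_{M-2}$-module, $e_{M-1}W_{M,j}$ is isomorphic to $W_{M-2,j}$.

Let $\chi_{M,j}$ be the determinant of $E-\sum J_le_l$ on $W_{M,j}$. It suffices to prove that, for each $M$, these polynomials are irreducible and pairwise distinct. For $M=1$ the only one is $E$. For $M=2$ they are $E-J_1$ and $E$. We proceed by induction for $M\ge3$.

At $J_{M-1}=0$, the polynomial $\chi_{M,j}$ becomes $\chi_{M-1,j-1}\,\chi_{M-1,j+1}$, where a zero module contributes the factor 1. These factors determine $j$, which proves distinctness.

Factors of $\chi_{M,j}$ may be taken homogeneous and monic in $E$, so they keep their degrees under this specialization. If $\chi_{M,j}$ is reducible, it follows that $1\le j\le M-2$ and $\chi_{M,j}=F_-F_+$, where $F_\pm$ specializes to $\chi_{M-1,j\pm1}$.

Set $J_{M-2}=0$ instead. Then $e_{M-1}$ commutes with the remaining terms. So $\chi_{M,j}$ becomes the product of $\chi_{M-2,j}(E-J_{M-1})$ and a polynomial free of $J_{M-1}$. The first factor is irreducible and therefore divides one of $F_\pm$. The other one, which we call $F$, is free of $J_{M-1}$ when $J_{M-2}=0$.

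The sum of the roots of $F$ is a linear form in $J$, and we have just shown that its $J_{M-1}$-coefficient is zero. Now take $J_{M-1}=0$ and the other couplings generic and real, so that $F_-$ and $F_+$ have no common root. First-order perturbation theory identifies the same coefficient with $\mathrm{Tr}(\Pi e_{M-1})$, where $\Pi$ is the orthogonal projector onto the summand $W_{M-1,j\pm1}$ belonging to $F$.

Hence $e_{M-1}\Pi=0$. That summand is then a proper non-zero $TL_M$-submodule of the simple module $W_{M,j}$, a contradiction. ∎
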